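# Approximation Bounds for Maximin Share Allocations with Restricted Additive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximin share allocations under restricted additive valuations, where every good has a cost and every agent values it either at that cost or at zero. Amanatidis, Markakis, Nikzad and Saberi asked whether this class admits an improved approximation ratio. Our main result limits the possible improvement. For every $n\ge13$, we construct an instance with $n$ agents and three distinct valuations in which every allocation leaves some agent with at most a $1-\Omega(1/(\sqrt n\log n))$ fraction of her share. The exponent $1/2$ is optimal for every fixed number $T\ge3$ of distinct valuations, since we show that a ratio of $1-O(T\log^{3/2}n/\sqrt n)$ is always attainable. Finally, with no bound on the number of distinct valuations, we attain $1-\exp(-\Omega(\log^{1/3}n))$ for large $n$. General additive valuations can force a loss of $\Omega(1/\log n)$, so the restricted class has a strictly better optimal ratio for all large $n$. The positive results concern existence, not efficient computation.

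## 1 Introduction

The maximin share of Budish (2011) is a standard benchmark for dividing indivisible goods among $n$ agents. It is the largest value an agent can secure by splitting the goods into $n$ bundles and keeping the worst one. Even with additive valuations, it may be impossible to give all agents their shares at once (Kurokawa et al., 2018). One therefore asks what fraction can be guaranteed, and which classes of valuations allow more.

Amanatidis et al. (2017) gave a polynomial time $(2/3-\varepsilon)$-approximation, and exact allocations when all values lie in $\{0,1,2\}$. In their conclusions they asked for a better ratio in the setting of Bansal and Sviridenko (2006), where each good is worth either zero or a fixed amount to each agent. Such valuations are called *restricted additive*, or *cost utilities*. The general ratio has since improved, so the question now is whether this class allows more than general additive valuations do, and how much more.

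The usual negative examples do not apply to it. They let agents disagree slightly about the value of a good, whereas here two agents who both want a good agree on its value exactly.

**Contribution:** Our main result, in Section 4, is a family of restricted additive instances with three types of agents and an unavoidable loss of $\Omega(1/(\sqrt n\log n))$, for every $n\ge13$.

In Section 5 we show that with $T$ types the loss is $O(T\log^{3/2}n/\sqrt n)$. For each fixed $T\ge3$, this determines the worst-case loss up to a factor of $O(\log^{5/2}n)$. We then show that for large $n$ and any number of types, the loss is at most $\exp(-\Omega(\log^{1/3}n))$, which is eventually smaller than every power of $1/\log n$. We do not determine the exact order when the number of types is unbounded.

**Related Work:** The closest work is by Botan et al. (2024). They prove that exact maximin share allocations exist under cost utilities for three agents, and for laminar approval sets.

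For general additive valuations, the optimal ratio lies between $7/9$ (Huang and Zhou, 2025) and $20/21$ (Ezra and Garbuz, 2026). As a function of $n$, Feige et al. (2021) showed that a loss of $1/n^4$ can be forced. Ezra and Garbuz (2026) raised this to $\Omega(1/\log^2n)$, and Feige and Grinberg (2026c) to $\Omega(1/\log n)$ with only two types. Feige and Grinberg (2026b) show that a loss of $O(\log\log n/\sqrt{\log n})$ suffices. Garg and Shahkar (2025) study instances with few types.

We use several ideas from this literature. Perturbing a base valuation that has few even partitions goes back to Kurokawa et al. (2018). Logarithmically many levels of doubling size appear in Feige and Grinberg (2026c), where they yield two even partitions. We need three, with prescribed bundle values under a single cost function. Our positive results rely on an ordinal guarantee of Feige and Grinberg (2026a) and on rounding in the style of Karmarkar and Karp (1982). Like Garg and Shahkar (2025) and Feige and Grinberg (2026b), we serve most agents from one agent's partition.

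## 2 Definitions and Notation

There are $n$ agents and a finite set $M$ of goods with positive additive costs $c$. Agent $i$ *approves* a set $A_i\subseteq M$, and her valuation is $v_i(S)=c(S\cap A_i)$. Agents with the same approval set have the same *type*.

**Definition 2.1.** The maximin share of agent $i$ for $d$ bundles is the maximum of $\min_j v_i(B_j)$ over all partitions $(B_1,\dots,B_d)$ of $M$. Unless stated otherwise, $d=n$. An allocation is *$\rho$-MMS* if every agent receives at least $\rho$ times her maximin share.

For the positive results it is enough to find disjoint bundles, as leftover goods can be added anywhere. We may also assume that all shares are positive. Indeed, an agent with share zero can be replaced by a copy of an agent with a positive share, and if there is none, any allocation will do.

A number $\mu_i>0$ is a *target* for agent $i$ if there are $n$ disjoint bundles, each worth at least $\mu_i$ to her. Given a target, let $u_i$ be the additive valuation with
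$$u_i(g)=\min\{1,\ v_i(g)/\mu_i\}.$$
Then $v_i\ge\mu_iu_i$. Moreover, $u_i$ is *normalized*: every good is worth at most $1$, and there are $n$ disjoint bundles worth at least $1$ each.

## 3 Warmup: Three Elementary Tools

The lemmas of this section hold for arbitrary additive valuations.

**Lemma 3.1** (Bouveret and Lemaître, 2016). *Fix some disjoint lists of goods. Within each list, rearrange every agent's values into non-increasing order. Every allocation of the new instance yields an allocation of the original one that is at least as good for every agent.*

*Proof.* Go through each list in order. The holder of position $r$ picks her best remaining original good of that list, which is at least as good as her $r$th best. ∎

We call this operation *sorting*. It preserves targets.

**Lemma 3.2.**

*(i) Let $\theta_1,\dots,\theta_k\ge0$ have sum at most $1$. Every list of goods contains disjoint sets $S_1,\dots,S_k$ such that, for all $r$, the set $S_j$ has at least $\lfloor\theta_jr\rfloor$ of the first $r$ goods. If values are non-increasing along the list, then $S_j$ is worth at least $\theta_j$ times the whole list, minus the first good.*

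*(ii) Let $z_1,\dots,z_k\ge0$. Goods that are worth at most $\eta$ each, and at least $\sum_jz_j-\eta$ in total, contain disjoint sets worth at least $z_1-\eta,\dots,z_k-\eta$.*

*Proof.* For (i), give the $p$th good of $S_j$ the deadline $\lceil p/\theta_j\rceil$. At most $r$ deadlines are at most $r$, so assigning goods by earliest deadline meets them. The value bound follows by summation by parts. For (ii), fill the $j$th set until it reaches $z_j-\eta$. This uses value at most $z_j$. ∎

The last tool says that a small group can be served from any partition.

**Lemma 3.3.** *Fix a partition of $M$ into $n$ bundles. Any $h$ agents with normalized valuations can each be given value at least $1-2h/n$, using goods from at most $h$ of the bundles.*

*Proof.* Let $\alpha=1-2h/n$, and assume $\alpha>0$. We serve the agents one at a time, with sets that are worth at most $2$ to every unserved agent. An unserved agent then values the remaining goods at $n-2h$ or more, so she values the remainder of some bundle at $\alpha$ or more. Take an inclusion-minimal subset of this remainder that is worth at least $\alpha$ to some unserved agent, and give it to that agent. By minimality, it is worth less than $\alpha+1\le2$ to every unserved agent. ∎

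## 4 An Impossibility Result with Three Types

**Theorem 4.1.** *There is a constant $\gamma>0$ such that, for every $n\ge13$, some restricted additive instance with $n$ agents, three types and $O(n)$ goods has the following property. In every allocation, some agent receives at most*
$$1-\frac{\gamma}{\sqrt n\,\log n}$$
*times her maximin share.*

**Construction Outline:** Nearly all the value lies in goods that everybody approves. These can be divided almost evenly in only three ways, each of which leaves some bundles short. For each type, her other approved goods make up the shortfalls of one of the three divisions. The actual population, however, cannot complete any of them.

The next lemma supplies the common goods. The bound on $Q$ is what determines the loss.

**Lemma 4.2.** *Let $n\ge2$, and let $h^1,h^2,h^3\in[-F,F]^n$ have equal sums, where $F>0$. Suppose that the triple $(h^1_z,h^2_z,h^3_z)$ takes at most four values as $z$ varies. Then there are a set $C$ of at most $8n$ goods with positive costs and a positive number $Q=O(F\log n)$ such that:*

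*(i) For each $\tau\in\{1,2,3\}$, some partition of $C$ has bundle costs $Q+h^\tau_1,\dots,Q+h^\tau_n$.*

*(ii) Every partition of $C$ into $n$ bundles of cost at least $Q-F$ has one of these three cost vectors, up to order.*

We first derive the theorem.

*Proof of Theorem 4.1.* Let $s=\lfloor\sqrt{n/13}\rfloor$. Take a set $X$ of $3s$ goods of cost $88$, and a set $U$ of $39s$ goods of cost $2$. Let $H=252+25(n-13s)/s$, and define three vectors as follows.

| Number of coordinates | $h^1$ | $h^2$ | $h^3$ |
|---|---|---|---|
| $3s$ | $-88$ | $0$ | $-87$ |
| $s$ | $30$ | $0$ | $H$ |
| $9s$ | $26$ | $0$ | $1$ |
| $n-13s$ | $26$ | $26$ | $1$ |

Each vector has sum $26(n-13s)$. Apply Lemma 4.2 with $F=\max\{342s,H\}=O(\sqrt n)$, noting that $c(X\cup U)=342s$. The agents are as follows.

| Type | Number of agents | Approval set | Target |
|---|---|---|---|
| 1 | $2s$ | $C\cup X\cup U$ | $Q+26$ |
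| 2 | $9s$ | $C\cup U$ | $Q+6$ |
| 3 | $n-11s$ | $C\cup X$ | $Q+1$ |

Call $c(B\cap C)-Q$ the *offset* of a bundle $B$. To see that the targets are valid, let type $\tau$ start from the partition with offsets $h^\tau$. Type 1 adds one good of $X$ and thirteen of $U$ to each bundle of offset $-88$. Type 2 adds three goods of $U$ to each bundle of offset $0$. Type 3 adds one good of $X$ to each bundle of offset $-87$.

Suppose that some allocation gives every agent more than her target minus $1$. Every offset is then at least $-F$, so the offsets are given by some $h^\tau$. All offsets except possibly $H$ are integers, and $H\ge26$. Hence every agent reaches her target.

Assign a *price* of $13$ to each good of $X$ and a price of $1$ to each good of $U$. The total price is $78s$.

*Case $\tau=1$.* Consider a bundle of offset $-88$. A type 1 holder needs two goods of $X$, or one of $X$ and thirteen of $U$, or $57$ of $U$. A type 2 holder needs $47$ goods of $U$. A type 3 holder needs two goods of $X$. Each of these $3s$ bundles thus has price at least $26$, and therefore exactly $26$. So each contains a good of $X$, and since $|X|=3s$, exactly one. All $3s$ holders must then have type 1, but there are only $2s$ such agents.

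*Case $\tau=2$.* There are $13s$ bundles of offset $0$. Each has price at least $3$ if its holder has type 2, and at least $13$ otherwise. Their total price is at least $3\cdot9s+13\cdot4s=79s$.

*Case $\tau=3$.* At offset $1$, the three types need prices of at least $13$, $3$ and $0$, respectively. At offset $-87$, each type needs at least $13$ more than this. Each bundle of offset $H$ saves at most $13$. The total price is therefore at least
$$13\cdot2s+3\cdot9s+13\cdot3s-13s=79s.$$

All three cases are impossible. Hence some agent receives at most a $1-1/(Q+26)$ fraction of her share, and $Q=O(\sqrt n\log n)$. ∎

To prove Lemma 4.2, we force each bundle to choose one of three colors, and we use shared goods to make the choices agree. Bundles are treated in only $O(\log n)$ blocks, which keeps the costs small.

*Proof of Lemma 4.2.* Subtract the common mean from the three vectors; it will be absorbed into $Q$. They now have sum zero and entries in $[-2F,2F]$, and it suffices to prove (ii) with the threshold $Q-2F$. We refer to the $n$ coordinates as *positions*.

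**Blocks.** Group the positions by their triples. For a group of size $k$, write $\lfloor k/2\rfloor$ as a sum of consecutive powers $1,2,4,\dots$, each used once or twice. For each term, form a pair of blocks of that size from the group. At most four positions remain, and we pair them as singleton blocks. If $n$ is odd, one position is left over, and we call its block $V_0=V_0'$.

List the pairs as $(V_1,V_1'),\dots,(V_d,V_d')$, with sizes $m_1\le\dots\le m_d$. Each size occurs at most ten times, and
$$m_1=1,\qquad k_i:=m_{i+1}/m_i\in\{1,2\},\qquad m_1+\dots+m_i\le20m_i,\qquad d=O(\log n).$$
Each $h^\tau$ is constant on every block.

**Links.** Let $y_i=(1,0)$ for even $i$ and $y_i=(0,1)$ for odd $i$. There are two exceptions: $y_d=0$, and $y_0=0$ when $n$ is even. Set $k_d=1$. We join the blocks by the following directed *links*, each of which has *level* $i$.

| Link $e$ | Range | Multiplicity $m_e$ | Flow $y_e$ |
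|---|---|---|---|
| forward, $V_i\to V_{i+1}$ | $0\le i<d$ | $m_{i+1}$ | $y_i$ |
| backward, $V'_{i+1}\to V'_i$ | $0\le i<d$ | $m_{i+1}$ | $y_i$ |
| rung, $V_i\to V_i'$ | $1\le i\le d$ | $m_i$ | $y_{i-1}-k_iy_i$ |

The links of level $0$ are present only for odd $n$. If a position $z$ lies in an end block $V$ of $e$, let $\deg_e(z)=m_e/|V|\in\{1,2\}$. Flow is conserved at every position:
$$\sum_{e\text{ leaving}}\deg_e(z)\,y_e=\sum_{e\text{ entering}}\deg_e(z)\,y_e.\tag{1}$$

**Goods.** There is one *anchor* good for each position. For each link $e$ and each color $\tau\in\{1,2,3\}$, there are $m_e$ identical *link goods* labeled $(e,\tau)$. The bundle $K(z,\tau)$ consists of:

- the anchor of $z$;
- for each link $e$ leaving the block of $z$, $\deg_e(z)$ goods labeled $(e,\tau)$;
- for each link $e$ entering that block, $\deg_e(z)$ goods of $e$ in each of the other two colors.

For a fixed $\tau$, these bundles partition the goods. Each has at most seven link goods.

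**Weights.** A link has one of six *kinds*, given by its row in the table and the parity of its level. A good labeled $(e,\tau)$ has a *signature* $\sigma\in\mathbb Z^{13}$. The first six coordinates form the indicator vector of the kind of $e$. The next six form three pairs, with $y_e$ in pair $\tau$ and zeros elsewhere. The last coordinate is the level of $e$. The signature of the anchor of $z$ is chosen so that $K(z,\tau)$ has total signature zero. By (1), this choice does not depend on $\tau$.

Give each link good *size* $1$, and give each anchor the positive size that brings $K(z,\tau)$ to total size $8$. Define
$$w(g)=W\cdot\operatorname{size}(g)+\sum_{r=1}^{13}200^{r-1}\sigma_r(g).$$
The sum is $O(d)$ in absolute value. We choose an integer $W=O(d)$ that exceeds seven times its largest absolute value. Then all weights are positive integers, and every set of size at most $7$ weighs less than $8W$.

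A set of size $8$ and weight $8W$ has signature zero. Indeed, each of its first twelve signature coordinates is at most $8\cdot14<200$ in absolute value.

**Costs.** Consider the path $V_0,V_1,\dots,V_d,V_d',\dots,V_1'$, omitting $V_0$ for even $n$. For a link $e$ on this path, let $m_ef_e^\tau$ be the sum of $h^\tau$ over the positions that precede $e$. For every other link, let $f^\tau_e=0$. One side of a path link contains at most $21m_e$ positions, and $h^\tau$ has sum zero, so $|f_e^\tau|\le42F$.

Put $p(g)=f_e^\tau$ for a good labeled $(e,\tau)$. For the anchor of $z$, put
$$p(g)=-\sum_{e\text{ entering}}\deg_e(z)\,(f^1_e+f^2_e+f^3_e).$$
Then
$$p(K(z,\tau))=\sum_{e\text{ leaving}}\deg_e(z)f_e^\tau-\sum_{e\text{ entering}}\deg_e(z)f_e^\tau=h^\tau_z.$$
Let $\Lambda=3F+8\max_g|p(g)|=O(F)$, and set
$$c(g)=\Lambda w(g)+p(g),\qquad Q=8W\Lambda=O(F\log n).$$
The costs are positive, and (i) holds.

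**There are no other partitions.** Take a partition whose $n$ bundles all cost at least $Q-2F$. A set of at most eight goods that weighs less than $8W$ costs at most $Q-3F$. So every bundle has size at least $8$, and hence exactly $8$, because the total size is $8n$. In the same way, every bundle has weight at least $8W$, and hence exactly $8W$. Thus all signatures vanish. The kind coordinates show that every bundle contains an anchor, so it contains exactly one.

Let $B_z$ be the bundle with the anchor of $z$. It has as many link goods of each kind as $K(z,1)$, and the same sum of levels. The levels in $K(z,1)$ take at most two consecutive values. Such a multiset uniquely minimizes the sum of squares among integer multisets with the same cardinality and sum. The total of the squared levels is the same in both partitions, so $B_z$ and $K(z,1)$ have the same multiset of levels. Within two consecutive levels, the kind determines the link. Therefore $B_z$ has as many goods of each link as $K(z,1)$.

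Suppose that $B_z$ has $x$ goods labeled $(e,\tau)$. Define $\alpha_e(\tau)=x/\deg_e(z)$ if $e$ leaves the block of $z$, and $\alpha_e(\tau)=1-x/\deg_e(z)$ if $e$ enters it. The three entries of $\alpha_e$ are at most $1$ and have sum $1$. They are nonnegative if $e$ is a leaving link.

Let $z\in V_i\cup V_i'$ with $i\ge1$. Write $e^0$ for its rung, and $e^-,e^+$ for its other links, of levels $i-1$ and $i$. The vanishing of the color coordinates says that
$$k_iy_i\big(\alpha_{e^+}(\tau)-\alpha_{e^0}(\tau)\big)+y_{i-1}\big(\alpha_{e^0}(\tau)-\alpha_{e^-}(\tau)\big)=0,$$
where terms for absent links are omitted. The vectors $y_{i-1},y_i$ that occur are linearly independent, so all links at $z$ have the same vector $\alpha_e$. Call it $\alpha_z$. The same conclusion holds at $V_0$, whose two links both carry $y_0\ne0$.

Counting the $m_e$ goods labeled $(e,\tau)$ shows that $\alpha_z$ has the same average over the two end blocks of $e$. So all blocks have the same average. The block $V_1$ is a singleton with a leaving rung of degree $1$, so this average is the unit vector of some color $\tau$. As entries are at most $1$, we get $\alpha_z(\tau)=1$ for every $z$.

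The other two entries vanish wherever there is a leaving link. The only block that can lack one is the singleton $V_1'$, where $\alpha_z$ equals the average. Thus $B_z=K(z,\tau)$ for all $z$, up to identical goods, which proves (ii). ∎

## 5 Two Positive Results

The first result of this section shows that Theorem 4.1 has the right exponent for a bounded number of types. The second applies to the whole class.

**Theorem 5.1.** *Every restricted additive instance with $n\ge2$ agents and $T$ types has a $\big(1-O(T\log^{3/2}n/\sqrt n)\big)$-MMS allocation. The implied constant is absolute.*

**Theorem 5.2.** *There is a constant $\gamma'>0$ such that, for all sufficiently large $n$, every restricted additive instance with $n$ agents has a $\big(1-\exp(-\gamma'\log^{1/3}n)\big)$-MMS allocation.*

### 5.1 Exploiting Unwanted Goods

Both proofs begin by showing that a hard instance cannot contain much disagreement. We use the following result.

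**Theorem 5.3** (Feige and Grinberg, 2026a; also Theorem 1.3 of 2026b). *Every instance with $k$ agents and additive valuations has an allocation that gives each agent at least her maximin share for $d$ bundles, where $d=k+O(\log^2k)$.*

**Lemma 5.4.** *There is an even integer $R=R(n)=O(\log^3n)$, with $R\ge4$, such that the following holds for $n$ agents with normalized additive valuations. Suppose that a set $Z$ of goods is worth zero to $b\ge1$ agents, and at least $3Rn/b$ to each of $R$ other agents. Then every agent can be given value at least $1-4/n$.*

The proof needs a way to select bundles that take only a given fraction of every prefix of a list.

**Claim 5.5.** *Let $0<\theta\le1$ and $\lambda=\lfloor\log_2n\rfloor+1$. Consider three words over an alphabet of $n$ letters, where each letter occurs at most $n$ times per word. There is a set $I$ of at least $\theta n-154\lambda^3$ letters that accounts for at most a $\theta$ fraction of every prefix of every word.*

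*Proof.* Let $K=\lceil50\lambda^2/\theta\rceil$. For each word and each $0\le r<\lambda$, *ban* the first $K$ letters to reach $2^r$ occurrences, and let $p_r$ be the position where the $K$th does so. If there are fewer than $K$ such letters, ban them all and put $p_r=\infty$. Put $p_\lambda=\infty$ as well.

An unbanned letter occurs fewer than $2^r$ times up to position $p_r$. Call $(p_r,p_{r+1}]$ *segment $r$*, and give its entries weight $2^{-r}$. Each unbanned letter has total weight at most $6\lambda$ over the three words.

Start with $x_j=\theta$ for unbanned letters and $x_j=0$ for banned ones. Suppose that $\varphi\ge2$ variables are fractional. In each segment, group the entries of the fractional letters into consecutive runs of weight between $24\lambda$ and $24\lambda+1$, with a lighter remainder at the end. There are at most $\varphi/4$ runs.

Keep the integral variables, the sum $\sum_jx_j$, and the weighted sum of $x$ on each run fixed. Move to a vertex of the resulting polytope within the unit cube. At most $\lfloor\varphi/4\rfloor+1\le\varphi/2$ variables remain fractional, and the weighted sum on any initial part of a segment changes by at most $25\lambda$.

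After at most $\lambda$ rounds, at most one variable is fractional. Round it down, and let $I=\{j:x_j=1\}$. Then
$$|I|\ge\theta(n-3\lambda K)-1\ge\theta n-154\lambda^3.$$
No letter of $I$ occurs up to $p_0$. In a prefix that ends in segment $r$, rounding has added at most $25\lambda^2\cdot2^{r+1}\le\theta K2^r$ to the initial count, which was $\theta$ times the number of unbanned entries. This prefix also contains at least $K2^r$ banned entries, and the claim follows. ∎

*Proof of Lemma 5.4.* Sort the two lists $Z$ and $M\setminus Z$. Set the $R$ special agents aside. Let $N_1$ consist of the $b$ agents, and let $N_2$ consist of the rest. Put $\theta_t=(|N_t|+R/2)/n$, so that $\theta_1+\theta_2=1$. Apply Lemma 3.2(i) to both lists, and let $S_t$ be the union of the two sets for $\theta_t$. The number of goods of $S_t$ among the first $r$ of a list lies between $\lfloor\theta_tr\rfloor$ and $\lceil\theta_tr\rceil$.

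Fix an agent of $N_t$ and $n$ disjoint inclusion-minimal bundles worth at least $1$ to her. Call a good *large* if she values it at $1/n$ or more, and *small* otherwise. Each bundle has at most $n$ large goods. Let $z_j$ be the value of the small goods in bundle $j$.

For each list, form a word by recording the bundle indices of the large goods that belong to these bundles. As a third word, list the bundles once each, by non-increasing $z_j$. Take $I$ from Claim 5.5 with $\theta=\theta_t$.

Among the first $r$ goods of a list, the bundles in $I$ use at most $\lfloor\theta_tr\rfloor$ large goods. Their large goods can therefore be replaced by distinct goods of $S_t$ of no smaller value.

The third word gives $\sum_{j\in I}z_j\le\theta_t\sum_jz_j$. The small goods form a suffix of each list, and $S_t$ has at least $\theta_tr-2$ goods in any interval of length $r$. So the small goods of $S_t$ are worth at least $\theta_t\sum_jz_j-4/n$. By Lemma 3.2(ii), the agent finds in $S_t$ at least $|N_t|+R/2-154\lambda^3$ disjoint bundles, each worth at least $1-4/n$.

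For a suitable $R=O(\log^3n)$, Theorem 5.3 now serves each group $N_t$ from $S_t$. The agents of $N_1$ do not need $S_1\cap Z$, which is worth at least $\theta_1\cdot3Rn/b-1\ge2R$ to each special agent. From this set, repeatedly hand out an inclusion-minimal subset worth at least $1$ to some unserved special agent. Each such subset is worth less than $2$ to all of them, so all $R$ are served. ∎

### 5.2 The Case of Few Types

*Proof of Theorem 5.1.* Use the maximin shares as targets, and let $n_k$ be the number of agents of type $k$. Put
$$\varepsilon=T\sqrt{6R/n},\qquad \ell=\frac{3RT}{\varepsilon}=\frac{\varepsilon n}{2T}.$$
We may assume $\varepsilon<1$, and we have $\varepsilon\ge4/n$. Call type $k$ *frequent* if $n_k\ge\ell$. Let $0$ be a most numerous type, so $n_0\ge n/T\ge\ell$. Let $r$ be a frequent type with the largest share among the frequent types.

Since $n_r\ge R$, Lemma 5.4 finishes the proof unless
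$$u_r(M\setminus A_k)<3Rn/n_k\quad\text{for every type }k.\tag{2}$$

Take a maximin partition of type $r$. At most $T\ell=\varepsilon n/2$ agents have infrequent types. Lemma 3.3 gives each of them a $1-\varepsilon$ fraction of her share, and leaves at least as many untouched bundles as remaining agents.

Call a bundle $B$ *bad* for a frequent type $k$ if $u_r(B\setminus A_k)>\varepsilon$. If $B$ is not bad, then
$$v_k(B)\ge v_r(B\cap A_k)\ge(1-\varepsilon)\mu_r\ge(1-\varepsilon)\mu_k.$$
By (2), at most $\ell n/(Tn_k)$ bundles are bad for $k$. This is at most $n_0$ for every frequent $k$, and at most $\ell\le n_r$ for $k=0$.

Let the agents of frequent types other than $0$ and $r$ choose first. More than $n_0$ bundles are available to each of them. If $r\ne0$, the agents of type $0$ choose next, and more than $n_r$ bundles are available to each. So all these agents can avoid their bad bundles. Type $r$ chooses last and accepts every bundle. ∎

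### 5.3 Any Number of Types

Now no type need be frequent, and the partition of a given agent may contain bundles that nobody else accepts.

**Proof Outline:** We first find a core of goods on which almost all agents agree, so that only a few bundles depend on other goods. We then find a team of agents whose approved goods have similar cost distributions but form substantially different sets. Such a team can rebuild these few bundles. Widely spread targets need a separate argument.

*Proof of Theorem 5.2.* We work with arbitrary targets. An agent is *satisfied* if she receives a $1-O(\varepsilon)$ fraction of her target, and *poly* stands for $\varepsilon^{-O(1)}$. All implied constants are absolute. Steps 1 and 2 use only that $\varepsilon$ is small and that
$$n\ge\exp\big(C_1\log^3(1/\varepsilon)\big),\qquad R(n)\le1/\varepsilon,\tag{3}$$
for a large constant $C_1$. We take $\log(1/\varepsilon)=(\log n/(2C_1))^{1/3}$. For large $n$, condition (3) then holds for every number of agents between $\sqrt n$ and $n$. It suffices to satisfy all agents.

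**Step 1: The core.** Order the agents so that $\mu_1\ge\dots\ge\mu_n$. Let $a=\lceil\varepsilon n\rceil$, and rescale so that $\mu_a=1$. Call agent $i$ *high* if $\mu_i\ge1/8$.

Let $L=\lceil\log_2(8/\varepsilon)\rceil$. A good is *huge* if it costs at least $1$, and *tiny* if it costs less than $2^{-L}$. For $1\le s\le L$, *scale $s$* consists of the goods with costs in $[2^{-s},2^{1-s})$. Divide each scale into $D=\lceil1/\varepsilon\rceil$ *classes* by cutting its interval into equal parts. The huge goods form one more class, so there are $q=LD+1$ classes.

The *nominal cost* $\hat c(g)$ is the lower endpoint of the class of $g$. For a tiny good it is $c(g)$.

Sort every class, leaving the tiny goods as they are. From now on, $A_i$ denotes the set of goods with positive value to $i$ in the sorted instance. It meets each class in a prefix. For every set $S$,
$$v_i(S)\ \ge\ \hat c(S\cap A_i)\ \ge\ \frac{\min\{1,\mu_i\}}{1+\varepsilon}\,u_i(S).\tag{4}$$

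**Claim 5.6.** *Either all agents can be satisfied, or there are a set of non-tiny goods, called the core, and at least $(1-\varepsilon/2)n$ agents, called regular, with the following properties. Every regular agent approves the whole core. For every regular high agent $i$, the goods outside the core have $u_i$-value at most $\Delta$, where $1\le\Delta\le\mathrm{poly}$.*

*Proof.* Let $b=\lfloor\varepsilon n/(4(q+1))\rfloor$. Then $R\le b\le a$ and $n/b\le\mathrm{poly}$.

From each class, put the $b$th shortest approved prefix into the core. Fewer than $b$ agents fail to approve all of it. The rest of the class is worthless to at least $b$ agents. Unless Lemma 5.4 applies, it has normalized value at least $3Rn/b$ for fewer than $R$ agents. Exclude both groups of exceptions.

Next, sort the tiny goods temporarily. A high agent $i$ has $u_i(g)\le\varepsilon$ for each of them. Let $t_i$ be their total normalized value, and consider her shortest prefix worth at least $(1-\varepsilon)t_i$. Select the $b$ high agents with the shortest such prefixes. Let $Z$ consist of the tiny goods beyond all $b$ prefixes.

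By Lemma 3.2(ii), a selected agent has $n$ disjoint bundles that avoid $Z$ and are worth at least $1-2\varepsilon$ each. So we may set her values on $Z$ to zero and renormalize. Every other high agent has $u_i(Z)\ge\varepsilon t_i-\varepsilon$. Unless Lemma 5.4 satisfies everyone, fewer than $R$ of them have $\varepsilon t_i-\varepsilon\ge3Rn/b$. Exclude these agents and the selected ones.

We have excluded at most $(q+1)(b+R)\le\varepsilon n/2$ agents, and $\Delta=1+(q+1/\varepsilon)\cdot3Rn/b$ works. ∎

We assume the second alternative. In each remaining case, we will find a set $N'$ of all but $O(\varepsilon n)$ agents, together with $n$ disjoint bundles. Some bundles are *reserved* for distinct members of $N'$ and satisfy them. Every other bundle satisfies all members of $N'$.

This is enough. Extend the bundles to a partition, and serve the agents outside $N'$ by Lemma 3.3. At least $|N'|$ bundles are untouched. Give the untouched reserved bundles to their owners, and give the other untouched bundles to the remaining members of $N'$.

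**Step 2: The case $\mu_{3a}\ge1/8$.** Call the regular agents with indices between $a$ and $3a$ *candidates*. There are at least $\varepsilon n$ of them, and their targets lie in $[1/8,1]$. Each approves at most $2^L\Delta$ non-tiny goods outside the core, and tiny goods of total cost at most $\Delta$.

Let $A_i^s$ be the part of $A_i$ in scale $s$, and let $F_i^s(t)$ count its goods of nominal cost at least $t$. Put $J=\lceil\Delta/\varepsilon\rceil$. A *team* is a set of $J$ candidates for which there are integers $\delta_1,\dots,\delta_L\ge0$ such that any two distinct members $i,k$ satisfy the following.

- **(a)** They approve the same huge goods. The total costs of their approved tiny goods differ by at most $\varepsilon$. For every $s$, we have $|\hat c(A_i^s)-\hat c(A_k^s)|\le\varepsilon/L$.
- **(b)** $|F_i^s(t)-F_k^s(t)|\le\delta_s$ for all $s$ and $t$.
- **(c)** $|A_i^s\setminus A_k^s|\ge14\delta_s$ for all $s$.

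**Claim 5.7.** *A team exists.*

*Proof.* Condition (a) concerns $L+2$ quantities, each ranging over an interval of length poly. By the pigeonhole principle, it holds on a set $S$ containing an $\varepsilon^{O(L)}$ fraction of the candidates.

Define the *distance* of $i$ and $k$ in scale $s$ as $|A_i^s\triangle A_k^s|$. We maintain an integer upper bound $d_s$ on these distances within $S$, initially poly, and set $\delta_s=\lfloor d_s/120\rfloor$.

We can enforce (b) in one scale while shrinking $S$ by only a poly factor. Fix $o\in S$. For $k\in S$, write $F_k^s-F_o^s=G_k^+-G_k^-$, where the two terms count goods of $A_k^s\setminus A_o^s$ and of $A_o^s\setminus A_k^s$. They are monotone functions on $D$ classes, with values in $[0,d_s]$.

Let $w=\lfloor\delta_s/2\rfloor+1>d_s/240$. The pair of functions $(\lfloor G_k^+/w\rfloor,\lfloor G_k^-/w\rfloor)$ has at most $(D+1)^{480}$ possibilities. Agents with the same pair satisfy (b) in scale $s$, since $2(w-1)\le\delta_s$. Keep the most common pair, and do this for every scale.

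Now take a maximal subset of $S$ whose pairwise distances are at least $d_s/4$ in every scale $s$. If it has at least $J$ members, any $J$ of them form a team, because
$$|A_i^s\setminus A_k^s|\ge(d_s/4-\delta_s)/2\ge14\delta_s.$$
Otherwise, at least $(|S|-J)/(JL)$ agents are at distance less than $d_s/4$ from one member in one scale $s$. In particular, $d_s\ge1$. Replace $S$ by these agents, replace $d_s$ by $\lfloor d_s/2\rfloor$, enforce (b) again in this scale, and repeat.

There are $O(\log^2(1/\varepsilon))$ repetitions. As long as $|S|\ge2J$, each shrinks $S$ by at most a poly factor. The total shrinkage is $\exp(O(\log^3(1/\varepsilon)))$, so by (3) the size of $S$ never falls below $2J$. The process therefore ends with a team. ∎

**Claim 5.8.** *Let $r$ be a member of a team, and let $Y$ be a subset of the core. For each member $j$, let $B_j\subseteq A_r\setminus Y$, with these sets disjoint. Then there are disjoint sets $B_j'\subseteq A_j\setminus Y$ with $\hat c(B_j')\ge\hat c(B_j)-3\varepsilon$.*

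*Proof.* All members approve $Y$, so deleting it preserves (a), (b) and (c). The huge goods stay where they are. Divide the tiny goods using Lemmas 3.1 and 3.2(i), giving $j$ the fraction of the cost of $r$'s tiny goods that lies in $B_j$. By (a), each member loses at most $2\varepsilon$.

It remains to treat each scale with a loss of at most $\varepsilon/L$. Restrict all sets to one scale and drop the index $s$. We may enlarge the sets $B_j$ so that they cover $A_r$. Note that any two goods of the scale together cost more than any single one.

Let $E$ consist of the $8\delta$ cheapest goods of $A_r$; there are enough by (c). Let $j^*$ be a member whose set $B_{j^*}$ contains the most goods of $E$.

Suppose first that fewer than $2\delta$ goods of $A_r$ lie outside $B_{j^*}$. Give all of $A_{j^*}$ to $j^*$, which suffices by (a). Give every other member $k$ two goods of $A_k\setminus A_{j^*}$ for each good of $B_k$. Fewer than $4\delta$ goods are needed in total, so by (c) they can be chosen greedily.

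Otherwise, *mark* the $\delta$ most expensive goods of $A_r$, and also mark $2\delta$ goods outside $B_{j^*}$. The two choices may overlap. For each unmarked $g\in B_j$, create a *slot* of $j$ that accepts any good of $A_j$ of nominal cost at least $\hat c(g)$. For each marked $g\in B_j$, create two *free* slots of $j$ that accept any good of $A_j$.

There are at most $|A_r|+3\delta$ slots, and it suffices to fill them with distinct goods. Call a slot *low* if it is free or comes from a good of $E$. We check Hall's condition for a nonempty set $\mathcal S$ of slots.

1. *$\mathcal S$ has no free slot.* Let $t$ be its smallest cost requirement, and let $j$ own a slot with this requirement. The top $\delta$ goods are marked, so $|\mathcal S|\le F_r(t)-\delta\le F_j(t)$.

2. *$\mathcal S$ has a free slot of $j$ and a low slot of some $k\ne j$.* The low slot is free, or by (b) it accepts at least $|A_r|-9\delta\ge|A_k|-10\delta$ goods. In either case, by (c), it accepts at least $4\delta$ goods outside $A_j$. The two slots together accept at least $|A_j|+4\delta\ge|A_r|+3\delta$ goods.

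3. *$\mathcal S$ has a free slot of $j$ and no low slot of anyone else.* The other members own at least $4\delta$ low slots. For $j=j^*$, these come from the $2\delta$ marked goods outside $B_{j^*}$. For $j\ne j^*$, at least half of $E$ lies outside $B_j$. Hence $|\mathcal S|\le|A_r|-\delta\le|A_j|$.

So all slots can be filled. ∎

Let $r$ be the member of the team with the smallest index, and let $N'$ consist of the regular agents with index at least $r$. Take $n$ disjoint subsets of $A_r$, each with $u_r$-value at least $1$. At most $J$ of them have $u_r$-value above $\varepsilon$ outside the core. Choose $J$ bundles that include all of these, and assign one to each member.

Reduce the other $n-J$ bundles to their core goods, and let $Y$ be their union. By (4), each of them satisfies every agent of $N'$. Claim 5.8 rebuilds the $J$ chosen bundles for their owners, with value at least $\mu_r/(1+\varepsilon)-3\varepsilon$. This satisfies the owners, since $\mu_r\ge1/8$ is the largest target in the team. Reserving these bundles completes Step 2.

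In particular, Steps 1 and 2 satisfy all agents whenever (3) holds and all targets are within a factor of $2$ of each other.

**Step 3: The case $\mu_{3a}<1/8$.** Let $N'$ consist of the regular agents with index at least $3a$, and now put $J=4\lceil\Delta\rceil$.

Some regular agent has index at most $a$. In at least $n-J/2$ of her bundles, the core goods have normalized value at least $1/2$. By (4), these core sets have nominal cost at least $3/8$. Any such set with no good of nominal cost at least $1/8$ splits into two sets of nominal cost at least $1/8$. If $J/2$ of them split, we have $n$ bundles that satisfy all of $N'$, and we are done.

Otherwise, fix $n-J$ core goods of nominal cost at least $1/8$. Each satisfies every agent of $N'$ on its own. It remains to satisfy some $J$ agents of $N'$ from the set $M'$ of the other goods.

We use the restricted additive valuations $\hat c(\cdot\cap A_i)$. By (4), each $i\in N'$ has $J$ disjoint bundles in $M'$, each worth at least $\mu_i'=\mu_i/(1+\varepsilon)$. Group these agents by $\lfloor\log_2\mu_i'\rfloor$.

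Suppose that some group has $n'\ge\sqrt n$ agents. Add to $M'$ a set of $n'-J$ dummy goods of cost $1$ that everybody approves. The numbers $\mu_i'$ are targets for this group in the resulting instance, and they are within a factor of $2$. Steps 1 and 2 satisfy all $n'$ agents, and at least $J$ of them receive no dummy good.

Otherwise, there are at least $\sqrt n/2$ groups. We can then choose $J$ agents whose values $\mu_i'$ grow by a factor of at least $2J/\varepsilon$ from each to the next. Serve them in increasing order, giving each an inclusion-minimal available set worth at least $(1-\varepsilon)\mu_i'$.

Such a set is a single good or has nominal cost less than $2\mu_i'$. So before agent $i$ is served, we have removed at most $J-1$ single goods, and other goods of total nominal cost at most $\varepsilon\mu_i'$. One of her $J$ bundles avoids the single goods and is still worth at least $(1-\varepsilon)\mu_i'$. Hence all $J$ agents are served, which completes the proof of Theorem 5.2. ∎

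## 6 Conclusions

For a fixed number $T\ge3$ of types, the worst-case loss under restricted additive valuations is $n^{-1/2}$ up to logarithmic factors. Without a bound on the number of types, it lies between $\Omega(1/(\sqrt n\log n))$ and $\exp(-\Omega(\log^{1/3}n))$. The main open question is whether it is polynomially small in general. In our argument, the only superpolynomial cost comes from the search for a team in Claim 5.7.

Our bounds are asymptotic, and the constant in Theorem 4.1 is very small. It would be interesting to find the best ratio that holds for all $n$ in this class, and to turn Theorems 5.1 and 5.2 into efficient algorithms.

## References

- G. Amanatidis, E. Markakis, A. Nikzad, and A. Saberi. Approximation algorithms for computing maximin share allocations. *ACM Transactions on Algorithms*, 13(4), 2017. arXiv:1503.00941.
- N. Bansal and M. Sviridenko. The Santa Claus problem. In *STOC*, pages 31–40, 2006.
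- S. Botan, A. Ritossa, M. Suzuki, and T. Walsh. Maximin fair allocation of indivisible items under cost utilities. arXiv:2407.13171, 2024.
- S. Bouveret and M. Lemaître. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. *Autonomous Agents and Multi-Agent Systems*, 30(2):259–290, 2016.
- E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 119(6):1061–1103, 2011.
- T. Ezra and T. Garbuz. Improved impossibility bounds for maximin share allocations. arXiv:2609.15085, 2026.
- U. Feige and V. Grinberg. Almost-MMS allocations with small agent redundancy. arXiv:2611.05360, 2026a.
- U. Feige and V. Grinberg. Approximate MMS allocations for large number of agents. arXiv:2611.33051, 2026b.
- U. Feige and V. Grinberg. Asymptotic inapproximability bounds for MMS allocations. arXiv:2612.06238, 2026c.
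- U. Feige, A. Sapir, and L. Tauber. A tight negative example for MMS fair allocations. arXiv:2104.04977, 2021.
- J. Garg and P. Shahkar. Improved MMS approximations for few agent types. arXiv:2503.02089, 2025.
- X. Huang and S. Zhou. An FPTAS for 7/9-approximation to maximin share allocations. Preprint, 2025.
- N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *FOCS*, pages 312–320, 1982.
- D. Kurokawa, A. D. Procaccia, and J. Wang. Fair enough: Guaranteeing approximate maximin shares. *Journal of the ACM*, 65(2), Article 8, 2018.
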